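# Almost Full and Always Open: Relocation-Free Grid Storage with Interleaved Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

## Abstract

Geft, Bekris and Yu showed that a grid with an opening at least three cells wide can be filled completely and then emptied, in any two known orders, without relocating a load. Their result needs all arrivals to precede all departures, and they left interleaved operation open. This paper determines the asymptotic density that can be guaranteed without relocations when arrivals and departures interleave arbitrarily, for arbitrarily long.

If the schedule is known in advance, the optimal density of a grid with $r\ge2$ rows and $c\ge2$ columns is $1-1/c\pm O(\log M/\sqrt M)$, where $M=\max(r,c)$. It therefore tends to one exactly when the opening grows. The plans take polynomial time to compute and use paths with at most two turns.

For $m\times m$ grids we also find the threshold for deterministic online storage. Suppose that each load reveals its position in the departure order on arrival, and stays for at most $U$ departures. Then density tending to one is achievable if and only if $\log U\le m^{o(1)}$.

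## I. Introduction

Automated garages, container yards and warehouse buffers store uniform loads on a grid and move them through empty cells. Dense packing saves floor space, but a buried load can only be reached by relocating others. Leaving an aisle beside every load avoids relocations and gives up about a third of the floor.

Geft, Bekris and Yu [1] found that advance knowledge removes this trade-off for a facility that first fills up and then empties. Many facilities never empty. New loads keep arriving while old ones leave, and the access paths of both must be made from the few cells that happen to be free. Arbitrary interleaving is proposed as future work in [1]. To our knowledge, the best worst-case guarantee for it on large square grids has been the density $2/3$ of the aisle layout.

This paper asks how full a grid can be kept, indefinitely, without ever relocating a load. The storage area has $r$ rows and $c$ columns and is open along its front row. A *schedule* is any sequence of arrivals and departures, and its *peak* is the largest number of loads present at once. We seek the largest $n$ such that every schedule of peak at most $n$ can be served without relocations.

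**Contributions.** The trade-off between density and relocation vanishes asymptotically in continuous operation too. None of the guarantees below depends on the length of the schedule.

- For the offline setting with $r,c\ge 2$, the optimal density is $1-1/c\pm O(\log M/\sqrt M)$, where $M=\max(r,c)$ (Theorem 2). In a deep grid of fixed width, interleaving thus costs asymptotically one column.
  - Every schedule of peak $n$ fits in a square grid with $n+O(n^{2/3}\log^{2/3}n)$ cells (Theorem 3).
  - As a function of $M$, the error term is optimal up to a polylogarithmic factor (Proposition 2).
- For the online setting, consider deterministic algorithms on an $m\times m$ grid. Each load reveals its departure position on arrival and stays for at most $U$ departures.
  - With no knowledge of future arrivals, the achievable density tends to one if and only if $\log U\le m^{o(1)}$ (Corollary 1). For polynomial $U$ it is $1-O(m^{-\delta})$, where $\delta>0$ depends on the degree.
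  - If stays are unbounded, a constant fraction of the grid is lost under every finite lookahead.

## II. Related work

Gue [2] bounds the density of layouts in which every load lies at a limited depth. Gue and Kim [3] introduce puzzle-based storage, which reaches high density by relocating loads. The model used here is that of [1]. It has since been extended to perturbed departure orders [4] and to multiple robots [5], in both cases with a storage phase followed by a retrieval phase. Disselnmeyer et al. [6] give exact and heuristic methods for buffers with storage, retrieval and reshuffling.

For stacks, avoiding relocations amounts to coloring an interval overlap graph [7]. Olsen [8] bounds the extra space needed when there are few loading and unloading times, by keeping one partly filled stack per color. Lemma 2 uses the same accounting. Stacks alone cannot give our guarantees, because a first-in-first-out schedule allows only one load per stack.

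Our offline algorithm builds on three earlier ideas. The first is the three-column theorem of [1]. The second comes from Buchsbaum et al. [9], who study memory allocation and group intervals through a common point by their left and right endpoints. Their problem has no access constraints. The third is the pillar method of Davies and McCarty [10] for coloring circle graphs, which assigns intervals to stabbing points so that colors can be reused. Lemma 1 combines the last two ideas to control wasted space and mutual blocking at once.

Online track assignment and online partitioning into monotone subsequences have been studied through competitive ratios [11], [12]. Lemma 3 gives the absolute bound needed here, in terms of the range of the labels. Our online lower bound nests a randomized form of the standard bisection adversary (see, e.g., [13]).

## III. Problem definition, notation, terminology

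The storage area $W$ is an $r\times c$ grid with $r,c\ge2$. Row 1 is the *front* row, and each cell holds at most one load. A *storage* action brings an arriving load to its cell along a path of empty cells that starts in the front row. A *retrieval* action is the reverse. Paths move horizontally and vertically. Logarithms have base 2.

A *schedule* is a sequence of $2N$ *events*, at times $1,\dots,2N$, in which each of $N$ loads arrives once and departs later. Loads are labeled $1,\dots,N$ in order of departure. The *stay* of a load is the closed time interval from its arrival to its departure. The *peak* is the largest number of stays containing a common time. A *relocation-free solution* performs exactly one storage or retrieval action per event, in order.

**Problem.** Determine $\operatorname{cap}(r,c)$, the largest $n$ such that every schedule of peak at most $n$ has a relocation-free solution. The corresponding *density* is $\rho(r,c)=\operatorname{cap}(r,c)/(rc)$.

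**Online variant.** When an algorithm with *lookahead* $\ell$ stores a load, it knows the schedule, with labels, only through the next $\ell$ arrivals. The current arrival counts as the first. The *wait* of a load is the number of departures during its stay, including its own.

Let $n$ be the largest number such that some deterministic algorithm with lookahead $\ell$ serves, on an $m\times m$ grid and without relocations, every schedule with peak at most $n$ and waits at most $U$. We write $\rho_\ell(m,U)=n/m^2$. The algorithm may depend on $m$ and $U$.

An *aisle* is a column in which nothing is ever stored. A path is *column-adjacent* if it lies in one column, except possibly for one sideways step at the load's cell. We rely on one earlier result.

**Theorem 1 ([1, Theorems 1 and 3]).** *Suppose that $3q$ loads all arrive and then all depart, in known orders. A relocation-free solution in a $q\times3$ grid, with column-adjacent paths, exists and can be computed in polynomial time.*

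## IV. The offline setting

Under interleaving, no width allows full capacity.

**Proposition 1.** $\operatorname{cap}(r,c)\le r(c-1)+1$. *The bound already holds for schedules whose waits are at most their peak.*

*Proof.* Let loads depart in their order of arrival. First $n$ loads arrive. Departures and arrivals then alternate until $n(r+1)$ loads have arrived, and finally the remaining loads depart. The peak is $n$, and all waits are at most $n$.

Divide the loads into $r+1$ consecutive generations of $n$. In a relocation-free solution, let $q_j$ be the deepest row used by generation $j$. Since there are only $r$ rows, $q_{j+1}\le q_j$ for some $j\le r$.

Consider the retrieval of a load of generation $j$ from row $q_j$. Just before it, $n$ loads are present. They belong to generations $j$ and $j+1$, so they lie in the first $q_j$ rows. The retrieval path needs an empty cell in each of the first $q_j-1$ rows. Hence $n+q_j-1\le q_jc$, which gives $n\le r(c-1)+1$. ∎

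To approach this bound, we split the schedule into two-phase instances and place them one in front of another.

### A. Splitting a schedule into batches

A *batch* is a nonempty set of loads that all arrive before any of them departs. Its *span* is the closed interval from its first arrival to its last departure. Fix a schedule of peak at most $n$, where $n\ge 2$, and a number $0<\varepsilon\le1$.

**Algorithm 1.** Build a binary tree whose nodes are ranges of consecutive times, starting from $\{1,\dots,2N\}$. Process each nonempty range $J$ as follows.

1. Give weight $(3/2)^{i-1}$ to each event in $J$ whose load was taken by the ancestor $i\ge1$ levels above $J$. Other events have weight zero. Choose a *pivot* $t\in J$ such that the events before $t$ and the events after $t$ each carry at most half the total weight.
2. *Take* the set $S$ of loads whose stays lie within the range $J$ and contain $t$.
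3. List $S$ by increasing arrival time and cut the list into consecutive *arrival groups* $1,2,\dots$. If the earlier groups contain $i$ loads in total, the next group gets $1+\lfloor\varepsilon i\rfloor$ loads, or all that remain if there are fewer. Form *departure groups* in the same way, listing $S$ by decreasing departure time.
4. Output each nonempty intersection of an arrival group $\alpha$ with a departure group $\beta$. Give it the color
$$(\operatorname{depth}(J)\bmod\Lambda,\ \alpha-\beta),$$
where $\Lambda$ is the least integer with $(3/2)^{\Lambda-1}>4n$.
5. Recurse on the times of $J$ before $t$ and on those after $t$.

**Lemma 1.** *Algorithm 1 partitions the loads into batches, using $O(\varepsilon^{-1}\log^2n)$ colors, such that:*

*(a) for any two batches of the same color, the span of one contains no event of the other;*

*(b) at every time, the batches whose spans contain that time have total size at most $(1+\varepsilon)n$.*

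*Proof.* A stay is passed down the tree until it contains a pivot, so each load is taken exactly once. The stays taken at one node share a time. Therefore $|S|\le n$, and every output set is a batch.

Each group other than the first and last multiplies the number of listed loads by more than $1+\varepsilon$. A list thus has $O(\varepsilon^{-1}\log n)$ groups. Since $\Lambda=O(\log n)$, the number of colors is as claimed.

(a) We first show by induction that the total weight at every node is at most $4n$. It is zero at the root. A child receives at most half of its parent's weight, multiplied by $3/2$. It also receives at most one event of weight 1 for each load its parent took. Its total is therefore at most $\frac32\cdot2n+n=4n$. By the choice of $\Lambda$, no range contains an event of a load taken $\Lambda$ or more levels above it.

Now take two batches of the same color. There are three cases.

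- If neither of their nodes is equal to or an ancestor of the other, their spans are disjoint.
- If one node is a proper ancestor of the other, their depths differ by at least $\Lambda$. The span of the lower batch then contains no event of the upper batch.
- If the nodes coincide, the batches have indices $(\alpha,\beta)$ and $(\alpha+i,\beta+i)$ with $i>0$. Every load of the second batch arrives after, and departs before, every load of the first. The span of the second contains no event of the first.

(b) Fix a time $\tau$ and a node with pivot $t$, and suppose that $\tau\le t$. Let $i$ loads of $S$ have arrived by time $\tau$. These are exactly the loads of $S$ whose stays contain $\tau$.

A batch of this node whose span contains $\tau$ lies in an arrival group that has begun to arrive. If $i=0$, there is no such group. Otherwise, the last such group is preceded by $i'\le i-1$ loads, so these groups together contain at most $i'+1+\varepsilon i'\le(1+\varepsilon)i$ loads.

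The case $\tau>t$ is symmetric, using departure groups. Summing over all nodes gives (b). ∎

Property (a) allows one batch to be placed in front of another even while the latter is only partly stored or partly retrieved. The front batch comes and goes between two consecutive events of the batch behind it.

### B. Placing batches in bays

A *bay* of depth $k$ is a $3\times k$ rectangle of non-aisle cells, in either orientation. One of its sides of length three, the *mouth*, borders an aisle or lies on the open side of $W$. A *slice* consists of the three cells at a given distance from the mouth.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Suppose that $W$ contains disjoint bays of depth at most $k$, with $V\ge3$ cells in total. Then every schedule of peak*
$$n\le V-C\sqrt{kV}\log V$$
*has a relocation-free solution. It can be computed in polynomial time, and its paths have at most two turns.*

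*Proof.* Set $\varepsilon=\sqrt{k/V}\log V$. Taking $C\ge 1$, we may assume that $\varepsilon\le1$ and $n\ge2$, since the claim is otherwise trivial. Apply Lemma 1.

*Rounding.* Remove at most two loads from each batch so that its size becomes a multiple of three. Make each removed load a batch of its own. Replace every color by three colors: one for the trimmed batches, one for the first removed loads, and one for the second.

Properties (a) and (b) persist, because spans only shrink and batches of the same new color come from different old batches of one color. There are now $\chi=O(\varepsilon^{-1}\log^2V)$ colors. Both $\varepsilon V$ and $k\chi$ are $O(\sqrt{kV}\log V)$, so for a suitable $C$,
$$(1+\varepsilon)n+3k\chi\le V.\tag{1}$$

*Reservations.* Each color owns a list of bays, initially empty. Order its cells bay by bay, and within each bay slice by slice from the far end to the mouth. At the start of its span, a batch $B$ reserves the first $|B|$ unreserved cells of its color, and unowned bays are appended to the list as needed. At the end of the span these cells are released. A bay with no reserved cell becomes unowned.

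By (a), spans of one color are nested or disjoint. Reservations are therefore released in last-in-first-out order, and the reserved cells always form an initial segment of the list. In particular, each color owns fewer than $3k$ unreserved cells. If all bays were owned, more than $V-3k\chi$ cells would be reserved, contrary to (b) and (1). So a bay is available whenever one is needed.

*Access.* Consider an event of a batch $B$. By (a), no batch of the same color nested inside $B$ has a span containing this event. Hence $B$ holds the last reservation of its color. In each bay that $B$ uses, all cells later in the order than its reserved cells are empty.

A one-load batch can therefore move straight between its cell and the mouth. Any other batch holds, in each of its bays, some number $q$ of consecutive whole slices. Assign $3q$ of its loads to those slices. They all arrive before any of them departs, so Theorem 1 serves them inside this $q\times3$ rectangle. Extend each path straight to the mouth and then, if necessary, along the aisle.

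A path turns at most once inside the bay and at most once at the aisle. Every step of the construction takes polynomial time. ∎

### C. The optimal density

**Theorem 2.** *For all $r,c\ge2$, with $M=\max(r,c)$,*
$$1-\frac1c-O\!\left(\frac{\log M}{\sqrt M}\right)\ \le\ \rho(r,c)\ \le\ 1-\frac1c+\frac1{rc}.$$
*The lower bound is achieved in polynomial time by paths with at most two turns. In particular, $\rho(r,c)\to1-1/c$ as $r\to\infty$ with $c$ fixed. Along any sequence of grids, $\rho(r,c)\to1$ if and only if $c\to\infty$.*

*Proof.* The upper bound is Proposition 1.

If $c\ge r$, use $\lfloor c/3\rfloor$ vertical bays of depth $r$ and no aisles. Lemma 2 gives
$$rc-\operatorname{cap}(r,c)\le2r+O\big(r\sqrt c\,\log(rc)\big).$$
Dividing by $rc$ proves the lower bound in this case.

For a second layout, fix $k\ge1$ and make columns $1,k+2,2k+3,\dots$ aisles. Cut the strip of at most $k$ columns to the right of each aisle into $\lfloor r/3\rfloor$ horizontal bays. Lemma 2 gives
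$$rc-\operatorname{cap}(r,c)\ \le\ r\left\lceil\frac c{k+1}\right\rceil+2c+O\big(\sqrt{krc}\,\log(rc)\big).\tag{2}$$
If $r\ge c$, take $k=c-1$, so that there is a single aisle. The right side of (2) becomes $r+O(c\sqrt r\log r)$, as required.

The last assertion follows from the two bounds, since $r\ge2$ gives $\rho(r,c)\le1-1/(2c)$. ∎

Square grids do better with several aisles.

**Theorem 3.** *For $m\ge2$,*
$$m-1\ \le\ m^2-\operatorname{cap}(m,m)\ =\ O\big(m^{4/3}\log^{2/3}m\big).$$

*Proof.* Use Proposition 1, and use (2) with $k=\lceil(m/\log m)^{2/3}\rceil$. ∎

In wide grids, one column's worth of empty cells is not enough. There are too few ways to move a small set of empty cells around.

**Proposition 2.** *If $r\ge\log(rc)$, then $rc-\operatorname{cap}(r,c)=\Omega(\sqrt{rc})$.*

*Proof.* Put $n=\operatorname{cap}(r,c)$ and $s=rc-n$. Proposition 1 gives $s\ge1$. We may assume that $s\le n$, and hence $rc\le2n$.

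For each permutation $\pi$ of $n$ elements, form a schedule with three generations of $n$ loads. Generation 0 arrives first. In round $j\in\{1,2\}$, each of $n$ steps consists of a departure from generation $j-1$ followed by an arrival from generation $j$. Finally generation 2 departs. Generations 0 and 2 depart in their order of arrival, and generation 1 departs in the order $\pi$ relative to its arrival.

Fix a relocation-free solution for each $\pi$. The sequence of cells filled in round 1 and the sequence of cells vacated in round 2 together determine $\pi$. We count the possibilities for these sequences.

Divide each round into $K=\lceil n/s\rceil$ windows of at most $s$ steps. Record the set of empty cells before round 1. For each round and each front cell, record the window in which that cell is vacated, if any. A cell is vacated at most once per round, and $K+1\le rc\le2^r$. There are thus at most $2^{rc}(K+1)^{2c}\le2^{6n}$ such records.

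Suppose that the set $H$ of $s$ empty cells at the start of a window is known. Let $X$ be the set of cells vacated in the window. Each cell of $X$ outside the front row is adjacent to $H$ or to a cell vacated earlier in the window. We can therefore discover $X$ by a graph search that starts from $H$ and the recorded front cells. The search asks, for each neighbor of a discovered cell, whether it belongs to $X$. It asks at most $4|H\cup X|\le8s$ questions.

The cells filled in the window form a subset of $H\cup X$, which leaves at most $2^{2s}$ choices and determines the next $H$. Each of the $2K$ windows thus contributes a factor of at most $2^{10s}$, for a total of $2^{20sK}\le2^{40n}$.

Finally, there are at most $s^{2n}$ ways to order the two sequences within their windows. Hence
$$(n/e)^n\le n!\le2^{46n}s^{2n},$$
and $s=\Omega(\sqrt n)$. ∎

For $r=\lceil2\log c\rceil$ and large $c$, Proposition 2 gives $\rho(r,c)\le1-1/c-\Omega(1/\sqrt{M\log M})$. As a function of $M$, the error term of Theorem 2 is therefore optimal within a factor $O(\log^{3/2}M)$.

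## V. Online setting with lookahead

Algorithm 1 may look arbitrarily far ahead. This section determines when future arrivals can be ignored on an $m\times m$ grid. Raising $U$ only makes the problem harder, and we state the bounds for $U\ge m^{64}$. They depend on
$$z=\frac{\log U}{\log m}\ge64\qquad\text{and}\qquad\kappa=\frac{\log m}{\log z}.$$

### A. Forming monotone runs

A *run* is a subsequence of the arrivals whose labels increase or decrease. A row segment between two aisles can serve a run, as a queue in the first case and as a stack in the second. Our aim is to split the arrivals online into few runs.

A *dyadic interval* is a set of the form $\{a2^i+1,\dots,(a+1)2^i\}$. The dyadic subintervals of a given root interval form a binary tree, whose nodes we call *classes*. We use the usual adaptive subdivision of this tree. Under the *splitting rule with quota $T$*, an arriving label is assigned to the largest class that contains it and is not yet *full*. A class is full once it has been assigned $T$ labels. Labels are distinct, so such a class always exists.

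**Lemma 3.** *Let $d\ge1$ and $j,u\ge0$ be integers, and let $P,Q>0$ be reals with*
$$\sqrt{PQ}\ \ge\ (180d)^j\,2^{\lfloor u/d\rfloor}.$$
*There is an online rule that partitions any sequence of at most $(200d)^j$ distinct labels, from a given dyadic interval of length at most $2^u$, into at most $P$ increasing and at most $Q$ decreasing runs.*

*Proof.* We use induction on $j$. For $j=0$ there is at most one label, and $\max(P,Q)\ge1$.

For $j\ge1$, put
$$L=100d,\qquad T=(200d)^{j-1},\qquad p=\frac P{1.8L},\qquad q=\frac Q{1.8L}.$$
There are at most $2LT$ labels. By induction, $T$ labels can be handled with budgets $(p,q)$. If $u\ge d$ and they come from a known dyadic interval of length at most $2^{u-d}$, then budgets $(p/2,q/2)$ suffice. We save runs on the first $LT$ labels, and then adapt the budgets for the rest to what was saved.

*The first $LT$ labels.* Distribute them by the splitting rule with quota $10T$. Cut the labels of each class into consecutive *packets* of $T$. A packet is *complete* once it has all $T$ labels.

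At most $L/10$ classes become full. Every other class in use is a leaf of the binary tree whose internal nodes are the full classes. So at any time at most $L/10+1$ packets are incomplete. In total there are at most $L+L/10+1\le1.11L$ packets.

Each packet is handled by its own copy of the inductive rule. A packet is *deep* if its class has depth at least $d$, and *shallow* otherwise. A deep packet uses new runs, with budgets $(p/2,q/2)$.

A shallow packet appends its labels to $\lfloor p\rfloor$ increasing and $\lfloor q\rfloor$ decreasing runs, some of which may stay empty. It obtains these runs when its first label arrives. If possible, it *claims* a complete, unclaimed shallow packet whose class is disjoint from its own.

- If the claimed class lies below its own, it takes over that packet's increasing runs and opens new decreasing runs.
- If the claimed class lies above its own, it takes over the decreasing runs and opens new increasing runs.
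- If nothing can be claimed, it opens new runs of both kinds. Call such a packet *fresh*.

An increasing run held by a packet never contains a label above that packet's class. Symmetrically, a decreasing run never contains a label below it. Each takeover therefore preserves monotonicity.

The number of unclaimed shallow packets always equals the number of fresh packets so far. Consider the moment at which the last fresh packet starts, in a class $I$. Every unclaimed shallow packet is then incomplete or belongs to a class meeting $I$. No proper descendant of $I$ has been used yet. The class $I$ and its ancestors number at most $d$, and each has at most ten packets. Hence the number of fresh packets is at most
$$L/10+1+10d\le0.21L.$$

Charge a deep packet $(\frac12,\frac12)$ and a fresh packet $(1,1)$. Charge any other packet $(1,0)$ if it opens increasing runs and $(0,1)$ if it opens decreasing runs. Let $(\xi,\zeta)$ be the total charge. At most $\xi p$ increasing and $\zeta q$ decreasing runs have been opened, and
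$$\xi,\zeta\le1.11L,\qquad\xi+\zeta\le1.32L.$$

*The remaining labels.* We still have budgets $P'=(1.8L-\xi)p$ and $Q'=(1.8L-\zeta)q$. The two factors in parentheses are each at least $0.69L$, and their sum is at least $2.28L$. Therefore
$$P'Q'\ge0.69\cdot1.59\,L^2pq\ge L^2pq.$$
Cut the remaining labels into at most $L$ consecutive pieces of at most $T$ labels. By induction, each piece can be handled with budgets $(P'/L,Q'/L)$. ∎

### B. Storing runs in lanes

**Theorem 4.** *For $U\ge m^{64}$, lookahead 1 achieves*
$$\rho_1(m,U)\ \ge\ 1-O\big(2^{-\kappa/500}\big),$$
*using paths with at most one turn.*

*Proof.* We may assume that $\kappa\ge10$. Set
$$u=\lceil\log U\rceil,\quad j=\lfloor\kappa/10\rfloor,\quad d=\lceil10u/j\rceil,\quad T=(200d)^j,\quad\theta=0.97^{j/2}.$$
We have $j\ge\kappa/20$ and $u/\kappa\le2z\log z\le z^2$. Thus $200d\le40200z^2\le z^5$, and $T\le z^{\kappa/2}=\sqrt m$. Also $z\le m^{1/10}$, so $(u+1)T=O(m)$. Note that $\theta\ge1/T\ge 1/\sqrt m$.

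By Lemma 3 with $P=Q$, any $T$ or fewer labels from a dyadic interval of length at most $2^u$ can be split online into at most
$$2\cdot0.9^j\,2^{j/10}\,T\le2\theta^2T$$
runs.

*Layout.* Let $h=\lceil1/\theta\rceil\le2/\theta$. Make columns $1,h+2,2h+3,\dots$ and column $m$ aisles. A *lane* is a nonempty row segment between consecutive aisles. Each lane has at most $h$ cells, and together the lanes have at least $(1-\theta)m^2-2m$ cells.

*Algorithm.* Apply the splitting rule with quota $T$, using every dyadic interval of length $2^u$ as a root. Split each class into runs as above. A run fills a lane from left to right, entering from the right aisle and never reusing a cell. When it needs a cell and has none left, it takes a free lane. The lanes of a class become free when the number of departures reaches the largest integer in the class.

Storage is never blocked. In an increasing run, a departing load leaves to the left, because all loads placed to its left have smaller labels and have gone. In a decreasing run it leaves to the right for the same reason. It remains to show that a free lane always exists.

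*Space.* Let the peak be at most $n$, and consider an arrival after $t$ departures. Call a class *live* if it has been assigned a label and its largest integer exceeds $t$. Only live classes own lanes.

A live class from which a load has departed contains both $t$ and $t+1$, so there are at most $u+1$ such classes. The number of labels ever assigned to the currently live classes is therefore at most
$$n'=n+(u+1)T.$$
Since waits are at most $2^u$, every live root meets $\{t+1,\dots,t+2^u\}$, so at most two roots are live. Every other live class has a full live parent. There are thus at most $2+2n'/T$ live classes.

Each run has fewer than $h$ cells that it owns but has not yet used. Hence the owned lanes have at most
$$n'+h\cdot2\theta^2T\cdot(2+2n'/T)\ \le\ (1+8\theta)n'+8\theta T$$
cells. For a suitable $n=(1-O(\theta))m^2$, this is less than the total size of the lanes. Finally, $\theta=O(0.97^{\kappa/20})=O(2^{-\kappa/500})$. ∎

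### C. The threshold

The next bound applies to every placement strategy, with no restriction on layouts or paths.

**Theorem 5.** *Let $m\ge8$, $U\ge m^{64}$ and $1\le\ell\le\sqrt U$, and put $\lambda=\lceil4\kappa\rceil$. Then*
$$\rho_\ell(m,U)\ \le\ 1-\tfrac1{64}(8\lambda)^{-\lambda}.$$

*Proof.* Write $\rho_\ell(m,U)\,m^2=n+1$, and fix an algorithm that serves peak $n+1$. We may assume that $n\ge m^2/2$. We construct a random schedule with $n$ *main* loads.

*Departure order.* Let $b=\lceil m^{2/\lambda}\rceil$. Identify the main loads, in order of arrival, with the leftmost $n$ leaves of the complete $b$-ary tree of depth $\lambda$. Independently mark each non-root node *early* with probability $\eta=1/(8\lambda)$, and *late* otherwise.

Give the $i$-th child of each node a word of length $b$ over $\{0,1,2\}$. For $i'<i$, its $i'$-th letter is 2 if the $i'$-th child is early and 0 if that child is late. All remaining letters are 1. The *key* of a main load is the concatenation of the $\lambda$ words on its path from the root, read as a number in base 3. The keys are distinct and have two properties.

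1. Suppose that $x$ arrives before $y$. Then $x$ has the smaller key exactly when the highest node on its path that is not on the path of $y$ is early.
2. The keys of $x$ and of all earlier main loads are independent of the marks on the path of $x$. They involve only nodes lying entirely to the left of $x$.

*Schedule.* A main load receives the label $n\ell+1+\text{key}$. After each main arrival, $\ell$ auxiliary loads arrive one at a time, each departing immediately. These use the labels $1,\dots,n\ell$. The main loads then depart in order. Each unused label up to $N=n\ell+3^{\lambda b}$ goes to a further auxiliary load, which arrives immediately before its turn to depart.

The peak is $n+1$. We have $b\le2\sqrt z$ and $\lambda\le2\log m$. Since $z\ge64$, this gives
$$\lambda b\le4\sqrt z\log m\le\tfrac12\log U.$$
Thus $N\le m^2\sqrt U+U^{0.8}\le U$. All waits are at most $U$, so the algorithm must succeed for every choice of marks. When it stores a main load, its lookahead shows no later main load.

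*Counting.* Call a main load *covered* if it is stored next to an earlier-arriving main load with a smaller label. By property 1, that neighbor has an early node on its path. The expected number of main loads with an early node is at most $\lambda\eta n=n/8$, and each has at most four neighbors. So the expected number of covered loads is at most $n/2$.

Call a main load *exposed* if it is neither covered nor in the front row. The expected number of exposed loads is at least $n/2-m\ge m^2/8$.

By property 2, whether $x$ is exposed is independent of the marks on its own path. With probability $\eta^\lambda$ all these marks are early, and then $x$ departs before every main load that arrives after it. If $x$ is also exposed, all main loads adjacent to it are still present when it departs. It must therefore be adjacent to one of the $m^2-n$ cells that never hold a main load. Taking expectations gives
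$$4(m^2-n)\ge\eta^\lambda m^2/8.$$
By Proposition 1, $n+1<m^2$. Hence $m^2-(n+1)\ge(m^2-n)/2\ge\eta^\lambda m^2/64$. ∎

**Corollary 1.** *For deterministic online algorithms on $m\times m$ grids:*

*(a) As $m\to\infty$ with $U=U(m)$, we have $\rho_1(m,U)\to1$ if and only if $\log U\le m^{o(1)}$.*

*(b) If $U\le m^a$ for a fixed $a\ge64$, then $\rho_1(m,U)\ge1-O\big(m^{-1/(500\log a)}\big)$.*

*(c) If waits are unbounded and $m\ge8$, no finite lookahead guarantees a density above $511/512$.*

*Proof.* If $\log U\le m^{o(1)}$, replace $U$ by $\max(U,m^{64})$. Then $\kappa\to\infty$, and Theorem 4 applies. Otherwise $\log U\ge m^\delta$ for some $\delta>0$ and infinitely many $m$. Along these values $\kappa$ is bounded, so Theorem 5 keeps the density away from one. This proves (a).

Part (b) is Theorem 4 with $z=a$. For (c), apply Theorem 5 with $U$ so large that $\lambda=1$ and $\ell\le\sqrt U$. ∎

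## VI. Discussion and conclusion

A grid with a wide opening can operate almost full for arbitrarily long without relocations, provided that its schedule is known. On square grids, knowing each load's departure position on arrival is enough exactly when the waits satisfy $\log U\le m^{o(1)}$. Both positive results use fixed aisles and paths with at most two turns.

The results are asymptotic. The constants are not optimized, and those in Theorem 4 give no useful guarantee at the size of existing facilities. The results also assume that the announced departure order is exact. Combining interleaving with the perturbations of [4] is a natural next step.

Two quantitative gaps remain. Offline, the number of spare cells needed in an $m\times m$ grid lies between $m-1$ and $O(m^{4/3}\log^{2/3}m)$. Online, for large $\kappa$, the lost fraction of the grid lies between $2^{-O(\kappa\log\kappa)}$ and $2^{-\Omega(\kappa)}$. It is open whether aisles that move over time can improve either upper bound.
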